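# Ranked Distances Are as Hard to Compress as Pairwise Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Li (2023) analyze the compressed *k-nearest neighbor* (KNN) estimator through one geometric fact: a map that preserves pairwise distances also preserves *ranked distances*, that is, the distance from each point to its $k$th neighbor for every $k$. We ask whether a map that does not contract distances can preserve the ranked ones more cheaply. In the worst case it cannot. Any $N$ points extend to a data set of size at most $N^3e^{O(D)}$ on which ranked distortion $D$ forces pairwise distortion $(1+\varepsilon)D$ among the original points, in every target space. In particular, Bourgain's $O(\log n)$ distortion is tight for ranked distances. We also show that the Johnson–Lindenstrauss dimension is tight for them. The equivalence breaks down for homogeneous data and at distortion of order $\log^2 n$, where we construct compressions that have no pairwise counterpart.

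## 1 Introduction

The compressed KNN estimator maps the samples to a low-dimensional space and searches for neighbors there. Its usual analysis assumes that all pairwise distances survive, yet it uses only two consequences: the $k$th neighbor distance changes little, and the reported neighbors are truly close. Neither consequence says *which* points remain close. This paper determines how much dimension or distortion that freedom can save.

### 1.1 Metric Embeddings

For $n$ points, the cost of preserving pairwise distances is well understood.

- Euclidean data need dimension $\Theta(\delta^{-2}\log n)$ for distortion $1+\delta$ (Johnson and Lindenstrauss, 1984; Larsen and Nelson, 2017).
- General metrics need distortion $\Theta(\log n)$ in Euclidean space (Bourgain, 1985; Linial et al., 1995).
- Data in $\ell_1$ need polynomial dimension (Brinkman and Charikar, 2005).
- A bounded doubling constant does not give bounded dimension and distortion, even for Euclidean data (OpenAI, 2026).

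### 1.2 Neighbor-Preserving Embeddings: Literature Review

For a *single* query, the last two obstacles disappear. Random maps preserve its nearest neighbor in a dimension depending only on the doubling constant and the accuracy (Indyk and Naor, 2007), and in polylogarithmic dimension in $\ell_1$ (Indyk, 2006). One might hope for similar savings for all ranked distances.

Several other relaxations have been studied. Local embeddings preserve the edges of the KNN graph or of another given graph (Abraham et al., 2007; Jain and Tu, 2026), so the preserved pairs are named in advance. Ordinal embeddings preserve comparisons instead of lengths (Chatziafratis and Indyk, 2023). Mémoli and Needham (2022) ask when exact distance distributions determine a space. Replicating points, as we do, is a known device for embeddings with slack or priorities (Abraham et al., 2005; Elkin and Neiman, 2019).

### 1.3 KNN + Random Projections

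Kabán (2015), Reeve and Brown (2017), and Zhang and Li (2023) derive generalization bounds from pairwise near-isometry. Sao (2026) studies neighbor rankings under linear maps in Gaussian models. Our starting point is Lemma 1 and Remark 2 of Zhang and Li (2023), which single out the passage from pairwise to ranked isometry. We know of no earlier work on its converse.

### 1.4 Summary of Our Contributions

- We prove **a converse to ranked distance preservation**. It is exact on convex domains (Theorem 1). It holds with polynomially many points for every distortion up to order $\log N$ (Theorem 2).
- We show that **all four lower bounds of Section 1.1 hold for ranked distances** (Corollaries 1–3 and Theorem 3).
- We show **where the converse ends** (Theorem 4). Homogeneous data compress with bounded ranked distortion into any dimension above their intrinsic one. Every data set compresses into $\mathbb R^d$ with ranked distortion $O(n^{1/d}\log^2 n)$, whereas pairwise distances can require $n^{2/d}$.

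## 2 Problem Setting

**Notations.** The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. A *data set* $S$ is a list of $n$ points, not all equal, in a metric space $(\mathcal X,\rho)$. Repetitions are allowed. The *weight* $w(E)$ is the number of entries in $E$, and $\mathbb B(x,r)$ is the closed ball. For $x\in S$ and $1\le k\le n$, the ranked distance is
$$\varrho_k(x)=\min\{r\ge0:\ w(\mathbb B(x,r))\ge k\}.$$

A *compression* is an injective map $F$ from the distinct points of $S$ to a metric space. It may be nonlinear and may depend on $S$. We write $\widehat\rho$, $\widehat{\mathbb B}$ and $\widehat\varrho_k$ for the quantities computed after compression.

After rescaling, the analysis of Zhang and Li (2023) uses two properties, given by their Lemma 1 and their inequality (8):

- **(P1)** $\varrho_k(x)\le\widehat\varrho_k(x)\le D_1\varrho_k(x)$ for all $x$ and $k$.
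- **(P2)** If $\widehat\rho(x,y)\le\widehat\varrho_k(x)$, then $\rho(x,y)\le D_2\varrho_k(x)$.

The first alone says nothing about learning, since every permutation of the vertices of a regular polygon satisfies it with $D_1=1$. One number captures both properties.

**Definition 1** (Ranked Distortion). *Rescale the target metric so that $\min_{x\ne y}\widehat\rho(x,y)/\rho(x,y)=1$, and call $F$ normalized. Then*
$$\mathsf{dist}(F)=\max_{x\neq y}\frac{\widehat\rho(x,y)}{\rho(x,y)},\qquad \mathsf{rdist}(F)=\max_{x,k:\ \varrho_k(x)>0}\frac{\widehat\varrho_k(x)}{\varrho_k(x)}.$$

**Lemma 1.** *We have $1\le\mathsf{rdist}(F)\le\mathsf{dist}(F)$. A normalized $F$ satisfies (P1) and (P2) with $D_1=D_2=\mathsf{rdist}(F)$. Conversely, (P1) and (P2) imply $\mathsf{rdist}(F)\le D_1D_2$.*

*Proof.* Order statistics are monotone in their arguments, which gives the first claim and (P1). Property (P2) then follows from $\rho\le\widehat\rho$.

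For the converse, given $x,y$, choose $k$ with $\widehat\rho(x,y)=\widehat\varrho_k(x)$. Then $\rho(x,y)\le D_2\varrho_k(x)\le D_2\widehat\rho(x,y)$. So normalizing multiplies $\widehat\rho$ by at most $D_2$. □

A set is *$\lambda$-doubling* if each of its balls is covered by $\lambda$ balls of half the radius. Section 5 uses a stronger condition. It is the empirical form, at all radii, of the upper inequality in Assumption 2 of Zhang and Li (2023).

**Assumption 1** (Homogeneity). *For all $x\in S$ and $0<r\le R$,*
$$w(\mathbb B(x,R))\le C_0(R/r)^{\mathsf{dim}}\,w(\mathbb B(x,r)).$$

## 3 Properties of Ranked Distances

### 3.1 Technical challenge

Small ranked distortion does not keep a given neighbor $y$ near $x$. The map may send $y$ far away and replace it with other points of the same total weight. Subdividing a segment finely therefore does not help, because the map can tear it anywhere. Our only tool is the following.

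**Lemma 2.** *Let $F$ be normalized and let $\Gamma=\mathsf{rdist}(F)$. For $x,y\in S$, the set*
$$E(x,y)=\{z\in S:\ \widehat\rho(x,z)\le\Gamma\rho(x,y)\}$$
*has weight at least $w(y)$ and lies in $\mathbb B(x,\Gamma\rho(x,y))$.*

*Proof.* For $k=w(y)$ we have $\widehat\varrho_k(x)\le\Gamma\varrho_k(x)\le\Gamma\rho(x,y)$. The inclusion follows from $\rho\le\widehat\rho$. □

We let the weights grow geometrically along a path. Every possible replacement for the next point then includes a point further along the path, so the path cannot be torn.

### 3.2 Main results

**Theorem 1.** *Let $Z\subset\mathcal X$ be finite. Suppose any two points $a,b\in Z$ are joined in $\mathcal X$ by a simple arc of length at most $Q\rho(a,b)$. For every $D\ge1$ there is a data set $S$ in $\mathcal X$, containing $Z$, such that every compression $F$ of $S$ with $\mathsf{rdist}(F)\le D$ satisfies*
$$\mathsf{dist}(F|_Z)\le Q\cdot\mathsf{rdist}(F).$$

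*Proof.* We build an ordered list of distinct points, starting with $Z$. For each pair in $Z$ in turn, cut its arc at the points already listed, and treat the pieces one at a time.

Let a piece run from $s$ to $t$, and let $\Lambda$ be the current list. The piece meets $\Lambda$ only at its ends. Choose an interior point $v_0$ so close to $s$ that
$$\mathbb B(v_0,D\rho(v_0,s))\cap\Lambda=\{s\}.$$
The arc from $v_0$ to $t$ has positive distance from $\Lambda\setminus\{t\}$. So we can choose $v_1,\dots,v_J=t$ in order along it such that
$$\mathbb B(v_j,D\rho(v_j,v_{j+1}))\cap\Lambda\subseteq\{t\}\qquad(0\le j<J).$$
Append $v_{J-1},\dots,v_0$ to the list, in that order.

If the final list has $M$ points, give the $i$th weight $2^{M-i}$. Any set of weight at least $w(y)$ then contains a point listed no later than $y$.

Let $F$ be normalized with $\Gamma=\mathsf{rdist}(F)\le D$. By Lemma 2, $E(v_0,s)$ contains $s$, and $E(v_j,v_{j+1})$ contains some $v_{j'}$ with $j'>j$. Thus
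$$\widehat\rho(s,v_0)\le\Gamma\rho(s,v_0),\qquad \widehat\rho(v_j,v_{j'})\le\Gamma\rho(v_j,v_{j+1}).$$
These jumps lead from $s$ to $t$ and use each index at most once. Hence $\widehat\rho(s,t)$ is at most $\Gamma$ times the length of the piece. Summing over the pieces gives $\rho(a,b)\le\widehat\rho(a,b)\le Q\Gamma\rho(a,b)$. □

**Remark 1.** On a convex subset of a normed space, $Q=1$. For every target space, the worst-case ranked distortion of data in that set therefore *equals* the worst-case pairwise distortion.

Theorem 1 gives no control on $n$. Our main result does.

**Theorem 2.** *Let $1\le q\le\infty$, $D\ge1$ and $0<\varepsilon\le1$. Let $Z\subset\ell_q^p$ have $N\ge 2$ points. There is a data set $S\supseteq Z$ in $\ell_q^{p+\binom N2}$ of size*
$$n\le N^3e^{C_\varepsilon D},$$
*with $C_\varepsilon$ depending only on $\varepsilon$, such that every compression $F$ of $S$ with $\mathsf{rdist}(F)\le D$ satisfies*
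$$\mathsf{dist}(F|_Z)\le(1+\varepsilon)\,\mathsf{rdist}(F).$$

The case $q=\infty$ covers all finite metric spaces. The proof is in Appendix A.

**Remark 2.** A single chain as in Theorem 1 uses about $D\log D$ geometric steps, which would lose a factor $\log\log n$ in Corollary 1. We take longer steps and secure each one with a lighter chain running backwards inside it. Nesting this construction about $\log_2D$ times brings the exponent down to $O(D)$.

**Remark 3.** Every weight comparison in Appendix A holds with a factor 2 to spare. By the Chernoff bound, the conclusion therefore also holds with high probability for $Cn\log n$ i.i.d. draws from the measure $w/n$.

## 4 Analysis of Worst-Case Data

We now transfer the pairwise lower bounds, which are stated in Appendix D.

**Corollary 1.** *Over all data sets of at most $n$ points in metric spaces, the worst ranked distortion needed for compression into Euclidean space is $\asymp\log n$.*

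*Proof.* The upper bound follows from Fact 1 and Lemma 1. For the lower bound, take $Z\subset\ell_\infty^N$ requiring Euclidean distortion at least $D=c\log N$. Apply Theorem 2 with $\varepsilon=1$. The resulting data set has at most $N^C$ points and requires ranked distortion at least $D/2$. □

**Corollary 2.** *Fix $D\geq 1$. For all large $n$, some data set of at most $n$ points in $\ell_1$ needs $d\ge n^{c/D^2}$ for compression into $\ell_1^d$ with ranked distortion at most $D$.*

*Proof.* Apply Theorem 2 with $\varepsilon=1$ to the set in Fact 2, taken with distortion $2D$ and $N=\lfloor n^{1/4}\rfloor$. □

**Corollary 3.** *There is an absolute constant $\lambda_0$ such that, for all $d$ and $D$, some $\lambda_0$-doubling Euclidean data set has no compression into $\mathbb R^d$ with ranked distortion at most $D$.*

This last corollary relies on the recent preprint of OpenAI (2026) and is proved in Appendix B.1. It shows that the guarantee of Indyk and Naor (2007) cannot be extended to (P1) and (P2) for all queries and ranks at once.

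### 4.1 Results free from neighbor accuracy

At small distortion, (P2) can be dropped altogether.

**Theorem 3.** *Let $n$ be large and $n^{-1/10}\le\delta\le1/2000$. There is a Euclidean data set of at most $n$ points such that every map into $\mathbb R^d$ satisfying*
$$\varrho_k(x)\le\widehat\varrho_k(x)\le(1+\delta)\varrho_k(x)\quad\text{for all }x,k\tag{1}$$
*has $d\gtrsim\delta^{-2}\log n$.*

Gaussian projection attains this dimension. So, in the worst case, no nonlinear or data-dependent map improves on Lemma 1 of Zhang and Li (2023) by more than a constant factor in $d$. The proof is in Appendix B.2.

## 5 Analysis of Homogeneous Data and Large Distortion

The hard instances above have rapidly growing weights. To measure this growth, let $H$ be the least positive integer such that
$$w(\mathbb B(x,11Hr))\le2^{H-1}w(\mathbb B(x,r))\quad\text{for all }x\in S,\ r>0.\tag{2}$$
We always have $H\le\log_2n+2$. Under Assumption 1, $H$ is bounded in terms of $C_0$ and $\mathsf{dim}$ alone.

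**Theorem 4.** *Every data set in a metric space has a compression*

1. *into an ultrametric space, with $\mathsf{rdist}\le256H^2$;*
2. *into any $d$-dimensional normed space, with $\mathsf{rdist}\lesssim H^2n^{1/d}$;*
3. *under Assumption 1, into any normed space of dimension $d>\mathsf{dim}$, with*
$$\mathsf{rdist}\le12\,C_0^{1/d}(16Hb)^2,\qquad b=\max\{16H,\ 6^{d/(d-\mathsf{dim})}\}.$$

The bound in part 3 depends on neither $n$ nor the ambient dimension. The proof is in Appendix C.

**Remark 4.** By volume comparison, $n$ equidistant points need ranked distortion $\gtrsim n^{1/d}$. So part 2 is tight up to logarithms. The same comparison for integer grids shows that part 3 fails when $d<\mathsf{dim}$.

**Remark 5.** Every finite doubling set carries homogeneous weights, with constants depending only on its doubling constant (Vol'berg and Konyagin, 1988). The data sets of Corollary 3 thus become compressible after a change of multiplicities alone.

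**Remark 6.** The size in Theorem 2 cannot be polynomial in $D$. Take $N=\lceil 2D\rceil+2$ equally spaced points on a line. Their distortion in any ultrametric is at least $N-1>2D$. By part 1, any $S$ satisfying the conclusion of Theorem 2 has $256H^2>D$, and hence $n\ge2^{\sqrt D/16-2}$.

### 5.1 Comparison with previous results

Table 1 collects the results. The only earlier bound we know for its ranked column comes from the regular simplex, for which the two distortions coincide. It gives $d\gtrsim\delta^{-2}\log n/\log(1/\delta)$ in the first row (Alon, 2003).

**Table 1:** Worst-case cost of compression. The last row ignores logarithmic factors.

| Setting | Pairwise (known) | Ranked (this paper) |
|---|---|---|
| $\ell_2\to\ell_2^d$, distortion $1+\delta$ | $d\asymp\delta^{-2}\log n$ | same |
| metric $\to\ell_2$ | distortion $\asymp\log n$ | same |
| $\ell_1\to\ell_1^d$, distortion $D$ | $d\ge n^{c/D^2}$ | same |
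| doubling data, fixed $d$ | unbounded distortion | same |
| homogeneous data, fixed $d>\mathsf{dim}$ | can be unbounded | bounded |
| metric $\to\mathbb R^d$, fixed even $d$ | $n^{2/d}$ (Matoušek, 1990) | $n^{1/d}$ |

## 6 Conclusions

Without a condition on the distribution, the two properties behind the analysis of compressed KNN cost as much as preserving every distance. Under homogeneity they are far cheaper. Our lower bounds concern these geometric properties, not the risk of the estimator, and our compressions are defined on the sample only. One gap remains: the optimal exponent in Theorem 2 lies between $\sqrt D$ and $D$, and we have not determined it.

## A Proof of Theorem 2

### A.1 Construction

**Paths.** Put $\eta=\varepsilon/10$. For each pair $\{a,b\}\subset Z$, let $h=\rho(a,b)/2$ and let $e_{ab}$ be a new coordinate vector. Define $\gamma$ on $[0,2]$, affine on each half, by
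$$\gamma(0)=a,\qquad\gamma(1)=\tfrac{a+b}2+\eta h\,e_{ab},\qquad\gamma(2)=b.$$
Then
$$h|s-t|\le\rho(\gamma(s),\gamma(t))\le(1+\eta)h|s-t|.\tag{3}$$
Let $Y$ be the union of $Z$ and all the other paths. The $e_{ab}$ coordinate vanishes on $Y$, so
$$\rho(\gamma(t),Y)\ge\eta h\min\{t,2-t\}.\tag{4}$$
From now on we identify $t$ with $\gamma(t)$. Every path carries the same weighted pattern.

**Chains.** Let $L=\lceil\log_2D\rceil$. For $0\le l\le L$ set
$$\kappa_l=\frac{\eta2^l}{32D}\le\frac1{16},\qquad \tau_l=\begin{cases}2^{-(l+1)},&l<L,\\ \eta/D,&l=L.\end{cases}$$
Let $J_l\ge1$ be the least integer with $(1+\kappa_l)^{-J_l}\le\tau_l$. The *$l$-chain* with source $s$ and sink $t$ consists of the points
$$v_j=s+\theta_j(t-s),\qquad\theta_j=(1+\kappa_l)^{j-J_l},\qquad0\le j\le J_l.$$
The points with $j<J_l$ are its *beads*, and they have *class* $l$. The last point is the sink.

Start with two $L$-chains, with sources $0$ and $2$ and common sink $1$. Recursively, in each gap between $v_j$ and $v_{j+1}$ of an $l$-chain with $l\ge1$, place the $(l-1)$-chain with source $v_{j+1}$ and sink $v_j$. Nothing is placed between a chain's source and its first bead.

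**Weights.** A bead of class $l$ and index $j$ has weight $W_l8^j$. Here $W_0=1$ and $W_{l+1}=8T_l$, where $T_l$ is the total weight of the beads of class at most $l$ on one path. The point $1$ has weight $W_L8^{J_L}$.

Since $W_{l+1}\ge W_l8^{J_l}$, every $l$-chain satisfies
$$w(v_j)\ge W_l8^j\qquad(0\le j\le J_l).\tag{5}$$
Let $T$ be the total weight in the interior of one path. Each point of $Z$ gets weight $N^2T$.

**Size.** We have $J_l\le1+2\kappa_l^{-1}\ln(1/\tau_l)$. Since $\sum_l(l+1)2^{-l}$ converges,
$$\sum_lJ_l\lesssim\eta^{-1}\bigl(D+\log(D/\eta)\bigr)=O_\varepsilon(D).$$
Put $\Pi=\prod_lJ_l$. A path has at most $2\Pi$ chains of each class, so $T_l\le\Pi W_l8^{J_l}$. Therefore
$$\log T\lesssim\sum_lJ_l+(L+1)\log(8\Pi)=O_\varepsilon\bigl(D+\log^3(2D)\bigr)=O_\varepsilon(D).$$
The data set has $n\le2N^3T$ points, as required.

### A.2 Chains cannot be torn

Let $F$ be normalized with $\Gamma=\mathsf{rdist}(F)\le D$.

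**Lemma 3.** *Every chain with first bead $v_0$ and sink $t$ satisfies $\widehat\rho(v_0,t)\le\Gamma(1+\eta)h|t-v_0|$.*

*Proof.* We use induction on the class $l$. Fix an $l$-chain with source $s$ and sink $t$, and an index $j<J_l$. The $j$th gap has length $g_j=\kappa_l\theta_j|t-s|$.

Let $x$ be the first bead of the $(l-1)$-chain in this gap, or $x=v_j$ if $l=0$. By the choice of $\tau_{l-1}$ and the induction hypothesis,
$$|x-v_{j+1}|\le2^{-l}g_j,\qquad\widehat\rho(v_j,x)\le\Gamma(1+\eta)h|x-v_j|.\tag{6}$$
Both bounds are trivial when $l=0$.

Let $E=E(x,v_{j+1})$. By Lemma 2 and (5), $w(E)\ge W_l8^{j+1}$. By Lemma 2 and (3), every point of $E$ has $\rho$-distance from $v_{j+1}$ at most
$$(D+1)(1+\eta)h2^{-l}g_j\le\tfrac18\eta h\,\theta_j|t-s|.\tag{7}$$

*Step 1: $E$ lies on this path.* We claim that $\min\{v_{j+1},2-v_{j+1}\}\ge\theta_j|t-s|$. This is immediate for $l=L$. For $l<L$, the chain lies in a gap of an $L$-chain, and such a gap is shorter than its distance to $\{0,2\}$.

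So (4) and (7) show that $E$ misses $Y$. Use the affine coordinate in which $s$ is $0$ and $t$ is $1$. By (3) and (7),
$$E\subseteq[\theta_{j+1}-\theta_j/8,\ \theta_{j+1}+\theta_j/8]\subseteq(0,9/8].\tag{8}$$

*Step 2: $E$ contains a later point.* Consider the beads of index at most $j$ in any two $l$-chains, together with all beads of lower class on the path. Their total weight is at most
$$\tfrac27W_l8^{j+1}+\tfrac18W_l<\tfrac12W_l8^{j+1}.\tag{9}$$
If $l=L$, then $E$ must therefore contain a point of index $j'>j$ on one of the two $L$-chains.

If $l<L$, the sink $t$ is a bead of the parent chain, and there are two cases.

- If $t$ is the parent's first bead, the interval $(1,9/8]$ contains no data.
- Otherwise $(1,9/8]$ lies in the adjacent gap of the parent, whose length exceeds $|t-s|/2$. That gap holds an $l$-chain with *source* $t$, and its beads in $(1,9/8]$ have their own coordinate at most $1/4$. By (8), $E$ can reach them only if $\theta_j>1/2$, in which case their indices are below $j$.

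In both cases, (9) accounts for every point of $E$ other than $v_{j+1},\dots,v_{J_l}$. So $E$ contains some $v_{j'}$ with $j'>j$.

*Step 3: summation.* For the point $v_{j'}$ found in Step 2, (3) and (6) give
$$\widehat\rho(v_j,v_{j'})\le\widehat\rho(v_j,x)+\Gamma\rho(x,v_{j+1})\le\Gamma(1+\eta)h\,g_j.$$
These jumps lead from $v_0$ to the sink and use each index at most once. For $l=L$ they may switch between the two chains, which have equal gaps and the same sink. Since $\sum_jg_j=|t-v_0|$, the lemma follows. □

### A.3 Completing the proof

Let $K$ be the maximum of $\widehat\rho/\rho$ over pairs in $Z$, and consider the path of a pair $\{a,b\}$ attaining it. Let $v_0\le\eta/D$ be the first bead of the $L$-chain with source $a$.

The total weight outside $Z$ is less than $w(a)/2$. So $E(v_0,a)$ contains some $a'\in Z$. By Lemmas 2 and 3,
$$\rho(a,a')\le(D+1)(1+\eta)h\,v_0\le2\eta\rho(a,b),\qquad\widehat\rho(a',\gamma(1))\le\Gamma(1+\eta)h.$$
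The same bounds hold for $b$ and some $b'\in Z$. The triangle inequality along $a,a',\gamma(1),b',b$ gives
$$K\le4\eta K+(1+\eta)\Gamma.$$
Hence $\mathsf{dist}(F|_Z)\le K\le(1+\varepsilon)\Gamma$. □

## B Proof of Worst-Case Bounds

### B.1 Proof of Corollary 3

We enlarge a finite $\lambda$-doubling set $Z\subset\mathbb R^p$ to a doubling set that contains short arcs. The construction is a standard filling by nets; compare Gupta and Talwar (2011).

Scale $Z$ so that its distances are at least 1. Let $Z_0=Z$, and let $Z_{i+1}$ be a maximal subset of $Z_i$ with distances at least $2^{i+1}$. For $z\in Z_i$ and $z'\in Z_{i+1}$ with $\|z-z'\|\le2^{i+3}$, join $(z,2^i)$ to $(z',2^{i+1})$ by a segment of *level* $i$. Its length is at most $9\cdot2^i$. Let $\mathcal X\subset\mathbb R^{p+1}$ be the union of the segments, and identify $Z$ with $Z\times\{1\}$.

*Short arcs.* Each $z\in Z$ has ancestors $z_i\in Z_i$ with $z_0=z$ and $\|z_i-z_{i+1}\|<2^{i+1}$. If $2^{i-1}<\|a-b\|\le2^i$, then $\|a_i-b_{i+1}\|<2^{i+3}$. The route $a_0,\dots,a_i,b_{i+1},b_i,\dots,b_0$ thus has length at most $72\|a-b\|$, and it contains a simple arc from $a$ to $b$.

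*Doubling.* Fix a ball of radius $r$.

- Segments with $2^i\le r/100$ lie within $r/10$ of $Z$. Their intersection with the ball is covered by $\lambda^{O(1)}$ sets of diameter at most $r/2$.
- Comparing heights shows that the ball meets at most eight of the remaining levels. At each such level it meets $\lambda^{O(1)}$ segments, because their endpoints come from $2^i$-separated subsets of $Z$ of diameter $O(2^i)$. Each such segment needs four sets of diameter at most $r/2$.

So every subset of $\mathcal X$ is $\lambda^{O(1)}$-doubling. Now take $Z$ from Fact 3 with distortion $72D$, and apply Theorem 1 with $Q=72$. □

### B.2 Proof of Theorem 3

**The data set.** Let $N=\lfloor(n/6)^{1/4}\rfloor$, and let $u_1,\dots,u_N$ lie in the unit ball of $\mathbb R^N$. The points $z_i=(u_i,5e_i)$ form a set $Z$ whose squared distances lie in $[50,54]$.

Put $W=2N^2$ and $w(z_i)=(N+i)W$. These weights are distinct, and any two together exceed any one. So the only subset of $Z$ with weight $w(a)$ is $\{a\}$.

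For each ordered pair $a\neq b$ in $Z$, add two points of weight 1:
$$x=(3a+b)/4,\qquad y=2a-b.$$
Fewer than $W$ points are added, so the total size is at most $6N^4\le n$. Write $\ell=\|a-b\|$. The identity
$$\|a+t(b-a)-z\|^2=(1-t)\|a-z\|^2+t\|b-z\|^2-t(1-t)\ell^2$$
gives the following squared distances.

| From | To $a$ | To $b$ | To any other $z\in Z$ |
|---|---|---|---|
| $x$ | $\ell^2/16\le4$ | $9\ell^2/16\in[28,31]$ | at least $39$ |
| $y$ | $\ell^2\le54$ | $4\ell^2\ge200$ | in $[146,166]$ |

Within each row, the three ranges are separated by factors exceeding $1.2>(1+\delta)^2$.

**Recovering pairwise distances.** Condition (1) implies, for all $v\in S$ and $r>0$,
$$w(\mathbb B(v,r))\le w(\widehat{\mathbb B}(v,(1+\delta)r))\le w(\mathbb B(v,(1+\delta)r)).$$
Rounding a set's weight down to a multiple of $W$ gives the weight of its intersection with $Z$. So, if no point of $Z$ has distance from $v$ in $(r,(1+\delta)r]$, then
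$$w\bigl(Z\cap\widehat{\mathbb B}(v,(1+\delta)r)\bigr)=w\bigl(Z\cap\mathbb B(v,r)\bigr).\tag{10}$$

Apply (10) at $x$. For $r=\ell/4$, the set on the left is $\{a\}$. For $r=3\ell/4$, it contains $a$ and has weight $w(a)+w(b)$, so it is $\{a,b\}$. Hence $\widehat\rho(a,b)\le(1+\delta)\ell$.

Apply (10) at $y$. For $r=\ell$ we get $\widehat\rho(y,a)\le(1+\delta)\ell$. When $(1+\delta)r$ is just below $2\ell$, the complement in $Z$ of the set on the left has weight $w(b)$, so it is $\{b\}$. Hence $\widehat\rho(y,b)\ge2\ell$, and $\widehat\rho(a,b)\ge(1-\delta)\ell$.

**Counting bits.** Put $t=\delta^{-2}\log N$. Suppose that some dimension $d\le t$ suffices for every choice of $u_1,\dots,u_N$.

The points $(F(z_i)-F(z_1))/8$ lie in the unit ball of $\mathbb R^d$. Their squared distances, known to within $\delta$, determine $\|u_i-u_j\|^2=\|z_i-z_j\|^2-50$ to within $64\delta+111\delta\le200\delta$.

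In the notation of Fact 4, this gives $\mathsf f(N,N,200\delta)\le\mathsf f(N,d,\delta)$. Therefore $t\lesssim d\log(2+t/d)$, which forces $d\gtrsim t$. □

## C Proof of Theorem 4

### C.1 Supporting Lemma

The next lemma combines greedy selection of heavy balls with the weight-doubling argument of region growing (Awerbuch and Peleg, 1990).

**Lemma 4.** *A partition of $S$ into parts of diameter at most $r$ has a coarsening into parts of diameter at most $16Hr$ in which the part containing each $x$ has weight at least $w(\mathbb B(x,r))$.*

*Proof.* Form a graph on the given parts, joining two parts if they contain points within distance $r$. Points in parts at graph distance $g$ are within $(2g+1)r$ of each other. Let $M(v)$ be the weight of the closed neighborhood of the vertex $v$. Then $M(v)\ge w(\mathbb B(x,r))$ for every $x\in v$.

Scan the vertices in order of decreasing $M$. Call a vertex a *center* if its closed neighborhood misses those of all earlier centers. Every $v$ then has a center $\pi(v)$, no later in the order, within graph distance 2.

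Assign each center's closed neighborhood to that center, and every remaining vertex $v$ to $\pi(v)$. The resulting *cell* of a center $c$ has weight at least $M(c)$ and lies within distance 2 of $c$.

Let $c^+$ be the earliest center within distance 4 of $c$. These pointers form a forest whose roots satisfy $c^+=c$, and $M$ does not decrease toward the roots. For $v$ in the cell of $c$, the center $\pi(v)$ is within distance 4 of $c$, so
$$M(v)\le M(\pi(v))\le M(c^+).\tag{11}$$

Process the centers from last to first. The *pile* of $c$ is its cell together with the piles handed to it. If the pile has weight at least $M(c^+)$, make it a part of the coarsening. Otherwise hand it to $c^+$. A root always makes a part. By (11) and the monotonicity of $M$, every part has the required weight.

If $c$ hands over its pile, the pile of $c^+$ is more than twice as heavy. So $H$ consecutive handovers $c_0\to\dots\to c_H$ would give $M(c_H)>2^{H-1}M(c_0)$. The closed neighborhood of $c_H$ lies within $(8H+3)r\le11Hr$ of any point of $c_0$, so this contradicts (2).

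Every vertex of a part is therefore within graph distance $4H-2$ of one center. The diameter bound follows. □

### C.2 The three compressions

Fix $b\ge16H$, and let $r_0$ be smaller than every positive distance in $S$. Put $r_j=b^jr_0$ and $\Delta_j=16Hr_j\le r_{j+1}$. Let $\mathcal P_0$ be the partition into distinct points, and obtain $\mathcal P_j$ from $\mathcal P_{j-1}$ by Lemma 4 with $r=r_j$. Then
$$\operatorname{diam}\mathcal P_j(x)\le\Delta_j,\qquad w(\mathcal P_j(x))\ge w(\mathbb B(x,r_j)),\tag{12}$$
and $\mathcal P_j=\{S\}$ for large $j$. If $\varrho_k(x)>0$, choose $j\geq1$ with $r_{j-1}<\varrho_k(x)\le r_j$. For this $j$,
$$w(\mathcal P_j(x))\ge k,\qquad\Delta_j\le16Hb\,\varrho_k(x).\tag{13}$$

**Part 1.** Take $b=16H$. For $x\ne y$, let $\widehat\rho(x,y)=\Delta_j$, where $j$ is the first level at which $x$ and $y$ share a part. This is an ultrametric with $\widehat\rho\ge\rho$, and (13) gives the bound.

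**Parts 2 and 3.** We pack the hierarchy by volume, in the spirit of Bădoiu et al. (2006).

Open balls of radii $a_1\ge a_2\ge\cdots$ fit disjointly in a ball of radius $3A$, where $A=(\sum_ia_i^d)^{1/d}$. To see this, choose their centers in turn within radius $2A$ of the origin, avoiding the doubles of the earlier balls. Those doubles have too little volume to cover the available region.

We map each $P\in\mathcal P_j$ into a ball of radius $R(P)$, starting with $R=0$ at level 0. For $j\geq1$, enlarge the balls of the children $P'\in\mathcal P_{j-1}$ by $\Delta_j$, and translate them so that they are disjoint. This gives
$$R(P)=3\Bigl(\sum_{P'}\bigl(R(P')+\Delta_j\bigr)^d\Bigr)^{1/d}.$$
Points in different children end up at least $\Delta_j$ apart, so $\widehat\rho\ge\rho$.

Let $N_i(P)$ be the number of level-$i$ parts in $P$. Minkowski's inequality and induction give
$$R(P)\le\sum_{i=1}^j3^{j-i+1}\Delta_i\,N_{i-1}(P)^{1/d}.\tag{14}$$
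For the level $j$ in (13), we have $\widehat\varrho_k(x)\le2R(\mathcal P_j(x))$.

For part 2, take $b=16H$ and use $N_{i-1}(P)\le n$. Then (14) gives $R(P)\le6\Delta_jn^{1/d}$, and (13) finishes the proof.

For part 3, let $P'\subseteq P$ be a level-$(i-1)$ part. Assumption 1 and (12) give $w(P)\le C_0(\Delta_j/r_{i-1})^{\mathsf{dim}}w(P')$. Hence
$$N_{i-1}(P)\le C_0\bigl(16Hb^{\,j-i+1}\bigr)^{\mathsf{dim}}.$$
With the stated $b$, the sum in (14) is bounded by a geometric series of ratio $3b^{\mathsf{dim}/d-1}\le1/2$. So
$$R(P)\le6\Delta_jC_0^{1/d}(16Hb)^{\mathsf{dim}/d},$$
and (13) again finishes the proof. □

## D Useful Facts

**Fact 1** (Bourgain, 1985; Linial et al., 1995). *Every $N$-point metric space embeds in Euclidean space with distortion $\lesssim\log N$. For all large $N$, some $N$-point metric space requires distortion $\gtrsim\log N$.*

**Fact 2** (Brinkman and Charikar, 2005). *For fixed $D>1$ and large $N$, some set of at most $N$ points in a finite-dimensional $\ell_1$ space requires $d\ge N^{c/D^2}$ to embed in $\ell_1^d$ with distortion $D$.*

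**Fact 3** (OpenAI, 2026, main theorem and its finite form by compactness). *There is an absolute constant $\lambda$ such that, for all $d$ and $D$, some finite $\lambda$-doubling Euclidean set has no embedding in $\mathbb R^d$ with distortion at most $D$.*

**Fact 4** (Alon and Klartag, 2017, Theorem 1.1). *Let $\mathsf f(N,d,\delta)$ be the least number of bits that suffices to encode any $N$ points in the unit ball of $\mathbb R^d$ so that all squared distances can be recovered to within $\delta$. Let $N$ be large, $N^{-0.49}\le\delta\le0.1$ and $t=\delta^{-2}\log N$. Then $\mathsf f(N,N,\delta)\asymp Nt$, and $\mathsf f(N,d,\delta)\lesssim Nd\log(2+t/d)$ for $d\le t$.*
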